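# The Price of Unidirectional Topologies: Order-Optimal Distributed Model Predictive Control of Speed-Limited Platoons with Slip and Range Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper determines, up to constant factors, the smallest worst-case spacing error that any controller can guarantee for $N$ heterogeneous nonlinear followers with torque and speed limits. The vehicles start in formation, know their powertrain models, have no absolute positioning, and are subject to bounded slip and bounded range errors. Let $m\ge1$ be their speed reserve over the leader, divided by twice the slip bound and rounded to the nearest integer. For fixed parameters, and any topology with predecessor links and backward links of bounded length, the optimal error has order $\log N+\rho_m$. Here $\rho_m$ is an explicit index of the places where no information travels upstream. The order is $N^{1/m}$ under unidirectional topologies, even with leader broadcast, and $\log N$ under the bidirectional topology. The lower bound covers every causal controller. It is attained by a distributed model predictive control (DMPC) algorithm with any fixed horizon, whose terminal constraint alternates saturated tracking and neighbor averaging on $m$ length scales. The logarithmic term adapts known results on gradient clock synchronization.

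*Index Terms*— Heterogeneous platoon, communication topology, string stability, performance limits, model predictive control

## I. INTRODUCTION

A platoon can drive with short gaps only if its spacing errors stay small however many vehicles join it. How well this can be done depends on the communication topology, the limits of the vehicles, and the accuracy of their sensors.

The influence of topology is best understood for linear controllers, through results on disturbance amplification [2], stability margins [3] and coherence [4]. Farnam and Sarlette [5] extended the impossibility of string stability to nonlinear, locally communicating controllers, provided that these are identical along the chain and use no absolute velocity. Such restrictions matter. Positive results are available with absolute state information [6], and heterogeneous controllers avoid some of the classical obstructions [7]. For vehicles with input constraints, a recent safe design bounds the growth of the speed range from each vehicle to the next [8].

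DMPC handles nonlinear dynamics and constraints directly [9]. Zheng, Li, Li, Borrelli and Hedrick [1] introduced a terminal constraint based on neighbor averaging, with which a heterogeneous platoon converges under unidirectional topologies even if most followers do not know the set point. Shaham and Padır [10] added backward links and affine spacing policies, and corrected the condition on the weights. Both analyses use exact positions in a common frame. Noise, uncertainty and more general topologies are all listed as open in [1]. This leaves a basic question: once the vehicles are both constrained and uncertain, is anything lost by using a unidirectional topology?

The closest methods come from gradient clock synchronization, where neighboring nodes must keep drifting clocks close using inaccurate offset estimates. Fan and Lynch [11] showed that the error between neighbors must grow with the network diameter. Lenzen, Locher and Wattenhofer [12] proved that its optimal order is logarithmic; see also [13], [14]. These results concern two-way links. An odometer plays the role of a drifting clock, and we use these ideas wherever information flows both ways.

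This paper answers the question for platoons that start in formation and have bounded slip, bounded range errors and no absolute positioning. It makes two contributions.

1) We prove a lower bound for all causal controllers. Under any unidirectional topology, the spacing error grows at least as $N^{1/m}$, where the integer $m$ measures the speed reserve in units of twice the slip bound.
2) We construct a DMPC that attains the optimal order on every topology with predecessor links and backward links of bounded length. In particular, deleting any $m-1$ backward links from the bidirectional topology preserves its logarithmic order, whereas deleting $m$ suitable links gives the same order as deleting all of them.

The mechanism is as follows. A vehicle far behind cannot detect its own slip quickly, so to keep up it must command an extra speed equal to the slip bound $\varepsilon$. If the slip has the opposite sign, it actually moves $2\varepsilon$ too fast. Without backward links, the vehicles behind cannot ask it to wait. The excess therefore recurs on each shorter length scale, and the reserve pays for only $m$ scales.

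Section II gives the model, Section III the controller, and Section IV its analysis. Section V proves the lower bounds and the main result, Theorem 5. Section VI evaluates it for typical topologies, and Section VII concludes.

*Notation:* $\operatorname{sat}_I(x)$ is the point of the interval $I$ nearest to $x$, and $\|x\|_Q=(x^TQx)^{1/2}$. A *constant* may depend on every parameter except $N$ and the communication graph. The symbol $\Theta$ hides positive constants.

## II. PLATOON MODEL AND PERFORMANCE OBJECTIVE

### A. Nonlinear model with slip and range errors

The leader is node $0$, and the followers are nodes $1,\dots,N$. The sampling period is the unit of time. Until $t=0$, the platoon cruises in formation at a known speed. We measure speeds relative to that speed, and the position of each vehicle relative to its slot in the cruising formation. The error from constant spacing is then $e_i=s_{i-1}-s_i$.

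Follower $i$ obeys

$$
\begin{aligned}
s_i(t+1)&=s_i(t)+v_i(t)+w_i(t),\\
v_i(t+1)&=v_i(t)+a_i\big(T_i(t)-h_i(v_i(t))\big),\\
T_i(t+1)&=T_i(t)+\big(u_i(t)-T_i(t)\big)/\tau_i,
\end{aligned}\tag{1}
$$

with $s_i(0)=v_i(0)=0$ and $T_i(0)=h_i(0)$. Here $v_i$ is the wheel speed, $T_i$ the torque, $u_i$ the commanded torque, and $h_i(v)$ the torque that balances drag and rolling resistance. This is the model of [1] with one added term, the *slip* $w_i$, which is ground speed minus wheel speed. The constraints are

$$
u_i(t)\in\mathcal U_i,\qquad v_i(t)\in[\underline v,\bar v],\tag{2}
$$

where $\mathcal U_i$ is a compact interval.

*Assumption 1:* All $a_i$ and $\tau_i$ lie in a fixed compact subset of $(0,\infty)$. The functions $h_i$ have a common Lipschitz constant $L_h$ on $[\underline v,\bar v]$. There is a constant $\bar u>0$ such that $h_i(v)\pm\bar u\in\mathcal U_i$ for all $v\in[\underline v,\bar v]$.

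The leader obeys $s_0(t+1)=s_0(t)+v_0(t)$ with $s_0(0)=v_0(0)=0$, and knows its own speed. This speed varies arbitrarily in an interval $[\underline v_0,\bar v_0]\subseteq[\underline v,\bar v]$ that has positive length and contains $0$.

Follower $i$ measures $v_i$ and $T_i$ exactly. Its only other sensor measures the gap ahead and returns $\hat e_i=e_i+\nu_i$. For fixed $\varepsilon,\delta>0$,

$$
|w_i(t)|\le\varepsilon,\qquad |\nu_i(t)|\le\delta.\tag{3}
$$

A choice of $v_0,w,\nu$ within these bounds is called a *scenario*.

The odometer reading is $\tilde s_i(t)=\sum_{0\le k<t}v_i(k)$. Node $i$ knows $x_i=[\tilde s_i,v_i,T_i]^T$, which obeys (1) with zero slip. We write $y_i=[\tilde s_i,v_i]^T$.

### B. Worst-case spacing objective

A *controller* gives each node a deterministic rule for computing its input and outgoing messages from the measurements and messages received so far. The rules are otherwise arbitrary. They may differ between nodes and depend on $N$, the graph $\mathbb G$ and all parameters.

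A controller is *admissible* if (2) holds in every scenario. Its guarantee and the optimal guarantee are

$$
K=\sup_{\text{scenarios}}\ \sup_{i,t}|e_i(t)|,\qquad K^*(\mathbb G)=\inf_{\text{admissible controllers}}K.
$$

Define the *speed reserve* $r$ and the integer $m\ge0$ by

$$
r=\min\{\bar v-\bar v_0,\ \underline v_0-\underline v\},\qquad (2m-1)\varepsilon\le r<(2m+1)\varepsilon.\tag{4}
$$

### C. Topology and its cuts

The nodes share a clock. Messages consist of real numbers and cross one edge of the directed graph $\mathbb G$ per step. The leader has no incoming edge.

An index $c\in\{0,\dots,N-1\}$ is a *cut* if no edge goes from a node $j>c$ to a node $i\le c$. Thus $0$ is always a cut. The topology is unidirectional exactly when every index is a cut. If $c$ is not a cut, nodes $c$ and $c+1$ are called *partners*. The cuts divide the followers into *blocks* of consecutive nodes.

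*Assumption 2:* For a fixed integer $D\ge1$, there is a directed path of at most $D$ edges from each node $i-1$ to node $i$, and from each node to each of its partners.

This holds if all predecessor edges $i-1\to i$ are present and every backward edge spans at most $D$ positions.

Let $m\ge1$. For cuts $0=c_0<c_1<\dots<c_m$, put $n_\ell=c_\ell-c_{\ell-1}$ and $n_{m+1}=1$. The *cut index* is

$$
\rho_m(\mathbb G)=\max_{c_1<\dots<c_m}\ \min_{1\le\ell\le m}\frac{n_\ell}{n_{\ell+1}},\tag{5}
$$

with $\rho_m=0$ if there are fewer than $m$ positive cuts. It is large when the cuts delimit $m$ successive segments of rapidly decreasing length.

## III. DESIGN OF THE DISTRIBUTED CONTROLLER

Sections III and IV use Assumptions 1 and 2 and $m\ge1$. Put $V(x)=[\underline v_0-x,\bar v_0+x]$, and define the constants

$$
\begin{gathered}
\Lambda=\bar v-\underline v+2\varepsilon,\qquad \sigma=\delta+\varepsilon D,\qquad \kappa=3(\sigma+2D\Lambda),\\
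f=\bar v_0-\underline v_0+2\varepsilon,\qquad \gamma=2\varepsilon/f<1.
\end{gathered}
$$

The thresholds of the algorithm are built from

$$
\begin{gathered}
k_N=\left\lceil\frac{\log N}{\log(1/\gamma)}\right\rceil,\qquad A=4\rho_m+1,\qquad B=2\kappa k_N+2\sigma A+3\sigma+\frac{2\varepsilon}{1-\gamma},\\
g_0=0,\qquad g_\ell=2(g_{\ell-1}+B).
\end{gathered}\tag{6}
$$

### A. Layered terminal reference

Each node maintains $m$ virtual positions, called *layers*. The first tracks a relayed estimate of the leader's position. Each later layer tracks an average of the previous layer over the vehicles ahead.

**1) Averaging weights.** These are computed offline. Let $E^0_i=i$. For $1\le\ell\le m-1$, let $E_0^\ell=0$ and

$$
L_i^\ell=\max\Big\{1,\ \max_{\text{cuts }c<i}\Big(\frac{E_c^{\ell-1}}{A}-\frac{i-1-c}{2}\Big)\Big\},\qquad
E_i^\ell=\Big(1-\frac1{L_i^\ell}\Big)(E_{i-1}^\ell+1).\tag{7}
$$

The number $L_i^\ell$ is an averaging length. The number $E_i^\ell$ counts the range errors accumulated in the average.

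**2) Rounds and frames.** Node $i$ executes *round* $\theta$ at time $\theta+iD$. By then it has received round $\theta$ of node $i-1$. A tilde denotes a position in the odometer frame of its owner. The offset of this frame is

$$
\omega_i(\theta)=s_i(\theta+iD)-\tilde s_i(\theta+iD).
$$

It changes by at most $\varepsilon$ per round, and $\omega_0=0$. With $t'=\theta+(i-1)D$, node $i$ computes $b_i(\theta)=\hat e_i(t')+\tilde s_i(t')-\tilde s_{i-1}(t')$. By (3),

$$
|b_i(\theta)-\omega_{i-1}(\theta)+\omega_i(\theta)|\le\sigma.\tag{8}
$$

Adding $b_i$ therefore converts a position from frame $i-1$ to frame $i$, with error at most $\sigma$.

**3) Averaging.** The leader sets $\tilde z_0^\ell(\theta)=\tilde p_0^\ell(\theta)=s_0(\theta)$ for all $\ell$. In each round, follower $i$ computes

$$
\tilde z_i^0=\tilde z_{i-1}^0+b_i,\qquad
\tilde z_i^\ell=\Big(1-\frac1{L_i^\ell}\Big)(\tilde z_{i-1}^\ell+b_i)+\frac{\tilde p_i^\ell}{L_i^\ell}\quad(1\le\ell<m),\tag{9}
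$$

where $\tilde p_i^\ell$ is its layer $\ell$, defined next.

**4) Tracking.** Node $i$ records the offsets $o_i^\ell=\tilde p_{i-1}^\ell+b_i-\tilde p_i^\ell$. In round $\theta$, it estimates the lead of partner $i-1$ by $o_i^\ell(\theta-2D)$, and the lead of partner $i+1$ by $-o_{i+1}^\ell(\theta-2D)$. The latter has arrived by Assumption 2. A lag is the negative of a lead.

In layer $\ell$, the *level* of a number $x$ is

$$
\max\Big\{0,\ \Big\lfloor\frac{x-g_{\ell-1}-\sigma}{\kappa}+\frac12\Big\rfloor\Big\}.
$$

Let $\alpha^+$ be the largest level of an estimated lead of a partner, and $\alpha^-$ the largest level of an estimated lag. Both are zero if there is no partner. With $W_\ell=V((2\ell-1)\varepsilon)$, the update for $1\le\ell\le m$ is

$$
\tilde p_i^\ell(\theta)-\tilde p_i^\ell(\theta-1)=
\begin{cases}
\operatorname{sat}_{W_\ell}\big(\tilde z_i^{\ell-1}(\theta)-\tilde p_i^\ell(\theta-1)\big),&\alpha^+=\alpha^-=0,\\
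\max W_\ell,&\alpha^+>\alpha^-,\text{ or }\alpha^+=\alpha^-\text{ is odd},\\
\min W_\ell,&\text{otherwise.}
\end{cases}\tag{10}
$$

The increments $\max W_\ell$ and $\min W_\ell$ are called *fast* and *slow*. The alternation between odd and even levels is taken from clock synchronization [12], [13]. Under a unidirectional topology only the first case occurs.

**5) Smoothing and delay compensation.** Fix any horizon $N_p\ge1$, and a constant integer $M$ such that

$$
\frac{\Lambda}{M}\Big(\frac{1+2\tau_i}{a_i}+\tau_iL_h\Big)\le\bar u\quad\text{for all }i.\tag{11}
$$

Let $H=N_p+2+(M-1)/2$ and $\eta=(r-(2m-1)\varepsilon)/(ND+H)$. The leader computes a slowly varying copy of its speed,

$$
q(\theta)=q(\theta-1)+\operatorname{sat}_{[-\eta,\eta]}\big(v_0(\theta)-q(\theta-1)\big),
$$

which is relayed with round $\theta$. Node $i$ sets

$$
\zeta_i(\theta)=\tilde p_i^m(\theta)+(iD+H)q(\theta),\qquad
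s_i^r(t)=\frac1M\sum_{k=0}^{M-1}\zeta_i(t-iD-N_p-2-k).\tag{12}
$$

Inverting the slip-free model gives

$$
\begin{aligned}
v_i^r(t)&=s_i^r(t+1)-s_i^r(t),\\
T_i^r(t)&=h_i(v_i^r(t))+\big(v_i^r(t+1)-v_i^r(t)\big)/a_i,\\
u_i^r(t)&=T_i^r(t)+\tau_i\big(T_i^r(t+1)-T_i^r(t)\big).
\end{aligned}\tag{13}
$$

Write $x_i^r=[s_i^r,v_i^r,T_i^r]^T$ and $y_i^r=[s_i^r,v_i^r]^T$. At time $t$, node $i$ knows $s_i^r$ up to time $t+N_p+2$, and hence $x_i^r$ up to time $t+N_p$.

### B. Local optimal control problem

**Problem $\mathcal F_i$:** At time $t$, minimize over the predicted inputs

$$
\sum_{k=0}^{N_p-1}\Big(\|y_i^p(k|t)-y_i^r(t+k)\|_{Q_i}+\|u_i^p(k|t)-h_i(v_i^p(k|t))\|_{R_i}+\|y_i^p(k|t)-y_i^a(k|t)\|_{F_i}\Big)
$$

subject to the slip-free dynamics, the constraints (2), and

$$
x_i^p(0|t)=x_i(t),\qquad x_i^p(N_p|t)=x_i^r(t+N_p).\tag{14}
$$

The weights satisfy $Q_i>0$ and $R_i,F_i\ge0$. As in [1], the assumed output is the shifted previous optimum, $y_i^a(k|t)=y_i^*(k+1|t-1)$.

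### C. Algorithm

*(I) Initialization:* Positions, speeds, slips and range errors are zero at negative times. All variables of rounds scheduled at times $t\le0$ are zero. Set $y_i^a(k|0)=0$. With this convention, the recursions of Section III-A hold for every integer $\theta$.

*(II) Iteration:* At time $t\ge0$, follower $i$ performs the following steps.

1) Execute round $t-iD$, computing $b_i,\tilde z_i^0,\tilde p_i^1,\tilde z_i^1,\dots,\tilde p_i^m$ in this order.
2) Send its layers, averages, odometer reading and $q$ to node $i+1$. Send its offsets to node $i-1$ if that node is a partner.
3) Extend the reference by (12) and (13), solve $\mathcal F_i$, and apply the first input.

**Remark 1.** Each node originates $O(m)$ numbers per step. Neither this count nor the size of $\mathcal F_i$ depends on $N$. The offline weights and thresholds do require knowledge of $N$ and the cuts.

## IV. PERFORMANCE ANALYSIS OF THE DMPC ALGORITHM

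The analysis first relates the weights to the cut index. It then bounds the difference between consecutive nodes in each layer, and transfers the last bound to the vehicles.

### A. Analysis of the weights

***Lemma 1.*** The weights (7) have the following properties.

(a) For $1\le\ell<m$, we have $L_{i+1}^\ell\ge L_i^\ell-\frac12$ and $E_{i-1}^\ell+1\le2L_i^\ell$.

(b) For $0\le\ell<m$, we have $0\le E_i^\ell\le i$ and $|E_i^\ell-E_{i-1}^\ell|\le1$.

(c) Every cut $c$ satisfies $E_c^{m-1}\le A$.

**Proof.** The first inequality in (a) follows from (7). The second holds for $i=1$. If it holds for $i$, then

$$
E_i^\ell\le2(L_i^\ell-1),\tag{15}
$$

so $E_i^\ell+1\le2L_i^\ell-1\le2L_{i+1}^\ell$. This proves (a).

Part (b) is clear for $\ell=0$. For $\ell\ge1$, it follows from (a) and $E_i^\ell-E_{i-1}^\ell=1-(E_{i-1}^\ell+1)/L_i^\ell$.

For (c), we claim that if $\ell\ge1$ and $E_i^\ell>0$, then some cut $0<c<i$ satisfies

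$$
E_c^{\ell-1}\ge A(i-c)/2,\qquad i-c\ge E_i^\ell/2.\tag{16}
$$

Let $j$ be the smallest cut below $i$ that satisfies the first inequality, and let $j=i$ if there is none. Since $E_0^{\ell-1}=0$, we have $j\ge1$. Every cut $c<j$ has $E_c^{\ell-1}/A<(i-c)/2$, so

$$
L_j^\ell\le\max\{1,(i-j+1)/2\}.
$$

Now (15) gives $E_j^\ell\le i-j$, and (b) gives $E_i^\ell\le2(i-j)$. Hence $j<i$, and $c=j$ satisfies (16).

Suppose that a cut $c_m$ has $E_{c_m}^{m-1}>A$. For $\ell=m-1,\dots,1$, apply (16) with $i=c_{\ell+1}$ to obtain $c_\ell$. Using also $n_1=E_{c_1}^0$ and $n_{m+1}=1$, we find

$$
n_\ell\ge\tfrac12E_{c_\ell}^{\ell-1}\ge\tfrac A4\,n_{\ell+1},\qquad 1\le\ell\le m.
$$

This gives $\rho_m\ge A/4$, contrary to (6). ∎

### B. Analysis of the layers

Let $p_i^\ell=\tilde p_i^\ell+\omega_i$ be the layers in the ground frame. Define the exact averages by $z_i^0=s_0$, $z_0^\ell=s_0$, and

$$
z_i^\ell=(1-1/L_i^\ell)z_{i-1}^\ell+p_i^\ell/L_i^\ell.
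$$

***Lemma 2.*** The increments of $p_i^\ell$ and $z_i^\ell$ per round lie in $V(2\ell\varepsilon)$, and

$$
|\tilde z_i^\ell+\omega_i-z_i^\ell|\le\sigma E_i^\ell.\tag{17}
$$

Moreover, fix a layer $\ell$, and put $G_k=g_{\ell-1}+\sigma+k\kappa$ for integers $k\ge0$. If a partner's true lead $p_j^\ell(\theta)-p_i^\ell(\theta)$ is at least $G_k$, the estimate used in round $\theta$ has level at least $k$. If it is at most $G_k$, that level is at most $k$. The same holds for lags.

**Proof.** The increment of $\tilde p_i^\ell$ lies in $W_\ell$, and that of $\omega_i$ lies in $[-\varepsilon,\varepsilon]$. Each $z_i^\ell$ is a fixed convex combination of $s_0$ and the $p_j^\ell$. This proves the first statement. Inequality (17) follows by induction on $i$ from (7)–(9).

By (4), the interval $V(2\ell\varepsilon)$ has length at most $\Lambda$, so a true lead changes by at most $\Lambda$ per round. Its estimate is $2D$ rounds old and had error at most $\sigma$ when formed. Its error is therefore at most $\kappa/3$, which proves the statement on levels. ∎

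We prove the following statement by induction on $\ell$:

$$
(\mathrm S_\ell):\qquad |z_i^\ell(\theta)-z_{i-1}^\ell(\theta)|\le g_\ell\quad\text{for all }i,\theta.
$$

Statement $(\mathrm S_0)$ is immediate.

***Lemma 3.*** If $(\mathrm S_{\ell-1})$ holds, then $|p_i^\ell-z_i^{\ell-1}|\le\sigma E_i^{\ell-1}$ in every round.

**Proof.** The case $i=0$ is trivial. Let

$$
\Phi(\theta)=\max_{1\le i\le N}\big(p_i^\ell(\theta)-z_i^{\ell-1}(\theta)-\sigma E_i^{\ell-1}\big).
$$

For $\theta\le-ND$, we have $\Phi(\theta)\le0$. Suppose that $\Phi(\theta)>0$, and let $i$ attain the maximum. By $(\mathrm S_{\ell-1})$ and Lemma 1(b), no partner leads $i$ by more than $G_0$. Hence $\alpha^+=0$.

If $\alpha^->0$, node $i$ was slow in round $\theta$. If $\alpha^-=0$, it used the first case of (10). But (17) gives $\tilde p_i^\ell(\theta)>\tilde z_i^{\ell-1}(\theta)$, so the lower saturation was active and the node was again slow.

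The increment of $p_i^\ell$ was thus at most $\underline v_0-2(\ell-1)\varepsilon$. By Lemma 2, this is at most the increment of $z_i^{\ell-1}$. Hence $\Phi(\theta)\le\Phi(\theta-1)$, and $\Phi$ cannot become positive.

The opposite bound follows by exchanging leads with lags and slow with fast. ∎

The next proof adapts the potential argument of [12], [13].

***Lemma 4.*** If $(\mathrm S_{\ell-1})$ holds and $i-1$ is not a cut, then $|p_i^\ell-p_{i-1}^\ell|\le g_{\ell-1}+B$ in every round.

**Proof.** All node indices below range over one block. Put $X_i(\theta)=p_i^\ell(\theta)-(\underline v_0-2\ell\varepsilon)\theta$. Each $X_i$ is nondecreasing. It gains at most $2\varepsilon$ in a slow round and at least $f$ in a fast round. Define

$$
P_k=\sup_\theta\max_{i,j}\big(X_i(\theta)-X_j(\theta)-G_k|i-j|\big)\ge0.
$$

Lemmas 1(b) and 3 give $P_0\le2\sigma N$. Fix an even $k\ge2$, and let $n=\lceil P_{k-2}/f\rceil$.

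*Step 1: Nodes behind catch up.* Fix $i$ and $\theta_0$. For $\theta\ge\theta_0$, let

$$
\Xi(\theta)=\max_j\big(X_i(\theta_0)-X_j(\theta)-G_{k-1}|i-j|\big).
$$

This function is nonincreasing, and $\Xi(\theta_0)\le P_{k-2}$. If $\theta>\theta_0$ and $\Xi(\theta)>0$, a maximizer $j$ differs from $i$. By maximality, its partner in the direction of $i$ leads it by at least $G_{k-1}$, and no partner lags it by more than $G_{k-1}$.

Thus $\alpha^+\ge k-1\ge\alpha^-$. Since $k-1$ is odd, node $j$ was fast, and $\Xi(\theta)\le\Xi(\theta-1)-f$. It follows that $\Xi(\theta_0+n)\le0$. With $U_j(\theta)=\max_i(X_i(\theta)-G_k|i-j|)$, we obtain

$$
U_j(\theta-n)\le X_j(\theta)\quad\text{for all }j,\theta.\tag{18}
$$

*Step 2: Nodes ahead wait.* If $U_j(\theta)>X_j(\theta)$, a maximizer $i$ in $U_j(\theta)$ differs from $j$. Its partner in the direction of $j$ lags it by at least $G_k$, and no partner leads it by more than $G_k$. Thus $\alpha^-\ge k\ge\alpha^+$. Since $k$ is even and positive, node $i$ was slow. Therefore $U_j(\theta)\le U_j(\theta-1)+2\varepsilon$.

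*Step 3: Contraction.* By (18), there is a last round $\theta'\in[\theta-n,\theta]$ with $U_j(\theta')\le X_j(\theta)$. Because $X_j$ is nondecreasing, Step 2 applies to every round in $(\theta',\theta]$. Hence $U_j(\theta)\le X_j(\theta)+2\varepsilon n$, and

$$
P_k\le\gamma P_{k-2}+2\varepsilon.
$$

Iteration gives $P_{2k_N}\le2\sigma+2\varepsilon/(1-\gamma)$. Partners therefore differ by at most $G_{2k_N}+P_{2k_N}\le g_{\ell-1}+B$. ∎

***Lemma 5.*** For $1\le\ell<m$, statement $(\mathrm S_{\ell-1})$ implies $(\mathrm S_\ell)$.

**Proof.** Since $z_i^\ell-z_{i-1}^\ell=(p_i^\ell-z_{i-1}^\ell)/L_i^\ell$, it suffices to prove

$$
|p_i^\ell-z_{i-1}^\ell|\le g_\ell L_i^\ell.\tag{19}
$$

We use induction on $i$.

Suppose first that $c=i-1$ is a cut, as it is for $i=1$. Unrolling the average gives $z_c^\ell=\sum_{j=0}^c\pi_jp_j^\ell$, with nonnegative weights that sum to one. By (7), $\sum_j\pi_j(c-j)=E_c^\ell$. For $j\le c$, statement $(\mathrm S_{\ell-1})$ and Lemmas 3 and 1(b) give

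$$
|p_i^\ell-p_j^\ell|\le(g_{\ell-1}+\sigma)(i-j)+2\sigma E_c^{\ell-1}.
$$

Average this inequality, and use $E_c^\ell+1\le2L_i^\ell$ and $E_c^{\ell-1}\le AL_i^\ell$. The result is

$$
|p_i^\ell-z_c^\ell|\le2(g_{\ell-1}+\sigma+\sigma A)L_i^\ell\le g_\ell L_i^\ell.
$$

If $i-1$ is not a cut, Lemma 4 gives $|p_i^\ell-p_{i-1}^\ell|\le g_\ell/2$. The induction hypothesis and Lemma 1(a) give

$$
|p_{i-1}^\ell-z_{i-1}^\ell|=\Big(1-\frac1{L_{i-1}^\ell}\Big)|p_{i-1}^\ell-z_{i-2}^\ell|\le g_\ell(L_{i-1}^\ell-1)\le g_\ell\Big(L_i^\ell-\frac12\Big).
$$

Adding the two bounds proves (19). ∎

### C. Feasibility, spacing and convergence

***Theorem 1.*** Let Assumptions 1 and 2 hold, and let $m\ge1$. For every $N_p\ge1$ and every scenario, all problems $\mathcal F_i$ are feasible at all times, the constraints (2) hold, and

$$
|e_i(t)|\le(2^m-1)B+(6H+3D)\Lambda.\tag{20}
$$

**Proof.** The increments of $\zeta_i$ lie in $V(r)\subseteq[\underline v,\bar v]$. Hence $v_i^r$ lies in this interval and changes by at most $\Lambda/M$ per step. By (11) and (13), $|u_i^r-h_i(v_i^r)|\le\bar u$. The reference is thus a trajectory of the slip-free model that satisfies (2).

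Initialization gives $x_i^r(0)=x_i(0)$, so $\mathcal F_i$ is feasible at time zero. Shifting a solution at time $t$ and appending $u_i^r(t+N_p)$ gives a feasible plan at time $t+1$. Minimizers exist by compactness.

Let $S=\sup_{i,\theta}|p_i^m-p_{i-1}^m|$. Lemma 5 gives $(\mathrm S_{m-1})$, so Lemma 4 bounds the differences between partners. Across a cut, Lemmas 3 and 1(b), (c) bound the difference by $g_{m-1}+\sigma(2A+1)$. Therefore

$$
S\le g_{m-1}+B=(2^m-1)B.
$$

The optimal plan and the reference meet after $N_p$ steps, and both obey the speed limits. Hence $|\tilde s_i(t)-s_i^r(t)|\le N_p\Lambda$. Put $\theta=t-iD$. The mean lag in (12) relative to $\theta$ is $H$, so $|s_i^r(t)-\zeta_i(\theta)|\le H\Lambda$. Since $|q|\le\Lambda$,

$$
|s_i(t)-p_i^m(\theta)-iDq(\theta)|\le3H\Lambda.
$$

This also holds for the leader. At the same time $t$, node $i-1$ is in round $\theta+D$, and

$$
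|p_{i-1}^m(\theta+D)-p_i^m(\theta)|\le S+D\Lambda,
$$

$$
|(i-1)Dq(\theta+D)-iDq(\theta)|\le ND^2\eta+D\Lambda\le2D\Lambda.
$$

Consequently,

$$
|e_i(t)|\le S+(6H+3D)\Lambda,\tag{21}
$$

which proves (20). ∎

**Remark 2.** The guarantee comes from the terminal constraint. Theorem 1 holds for any continuous local cost, so the cost can serve comfort or fuel economy. The proof uses the network only through delivery within $D$ steps. It therefore also covers delays and retransmissions that meet this deadline.

***Theorem 2.*** In the setting of Theorem 1, let $r>(2m-1)\varepsilon$. If the slips and range errors eventually vanish and the leader's speed is eventually a constant $v_\infty$, then $e_i(t)\to0$ and $v_i(t)\to v_\infty$ for every $i$.

**Proof.** After finitely many rounds, each $\omega_i$ is constant, the left sides of (8) and (17) vanish, and $q=v_\infty$.

Suppose that eventually $z_i^{\ell-1}=s_0$ for all $i$, as is true for $\ell=1$. Whenever $\max_i(p_i^\ell-s_0)$ is positive, the argument of Lemma 3 shows that a maximizer was slow. The maximum has then fallen by at least $\varepsilon$ in that round. The minimum behaves symmetrically. Thus eventually $p_i^\ell=s_0$ for all $i$, and the same holds for the averages.

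By induction, eventually $p_i^m=s_0$. Equations (12) and (13) then give $s_i^r(t)+\omega_i=s_0(t)$, $v_i^r=v_\infty$ and $u_i^r=h_i(v_\infty)$.

From then on, the shifted plan has no $F_i$ penalty, and its last stage has zero cost. The optimal cost therefore satisfies

$$
J_i^*(t+1)\le J_i^*(t)-\|y_i(t)-y_i^r(t)\|_{Q_i}.
$$

Summing over $t$ shows that $y_i-y_i^r\to0$, which proves the claim. ∎

## V. PERFORMANCE LIMITS OF ARBITRARY CONTROLLERS

Theorems 3 and 4 below hold for every graph and need neither assumption.

### A. Indistinguishable scenarios

***Lemma 6.*** Fix a controller.

(a) If $c$ is a cut, the motion of nodes $0,\dots,c$ does not depend on $w_j$ or $\nu_j$ for $j>c$.

(b) Let $\phi_0\equiv0$ and $\phi_j(0)=0$ for all $j$. Add $\phi_j(t+1)-\phi_j(t)$ to $w_j(t)$, and add $\phi_j(t)-\phi_{j-1}(t)$ to $\nu_j(t)$. Then all measurements, messages, inputs and wheel speeds are unchanged, and $s_j$ becomes $s_j+\phi_j$.

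**Proof.** Both parts follow by induction on time. In (a), no message or measurement passes upstream across $c$. In (b), the changes in $e_j$ and $\nu_j$ cancel in $\hat e_j$. ∎

We call the operation in (b) a *shift*. It is the counterpart of the shifting technique for clocks [11], [15].

### B. Lower bound caused by cuts

***Theorem 3.*** If $m=0$, every admissible controller has $K=\infty$. If $m\ge1$ and $\rho_m\ge\max\{1,4\varepsilon/\delta\}$, every admissible controller has

$$
K\ge\frac{\delta}{16m}\Big(2m+1-\frac r\varepsilon\Big)\rho_m.\tag{22}
$$

**Proof.** Suppose that $K<\infty$. We treat the case $r=\bar v-\bar v_0$. The other case follows by reversing signs, because only Lemma 6, the position equation and the speed limit are used.

Take cuts attaining (5). If $m=0$, take only $c_0=0$, with $n_1=1$. For $1\le\ell\le m$, let $t_\ell$ be the largest number among $1,2,4,\dots$ that does not exceed $\delta n_\ell/(4\varepsilon)$. It exists because $n_1\ge\dots\ge n_m\ge\rho_m\ge4\varepsilon/\delta$. Then

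$$
\frac{\delta n_\ell}{8\varepsilon}<t_\ell\le\frac{\delta n_\ell}{4\varepsilon}.\tag{23}
$$

Let $t_0$ be an arbitrarily large power of two, so that each $t_\ell$ divides $t_{\ell-1}$.

For $\ell=0,\dots,m$, we construct a scenario and an interval $I_\ell$ of $t_\ell$ steps over which node $c_\ell$ has mean ground speed

$$
\mu_\ell\ge\bar v_0+2\ell\varepsilon-2K\sum_{k=1}^{\ell}\frac{n_k}{t_{k-1}}.\tag{24}
$$

For $\ell=0$, let the leader reach $\bar v_0$ and keep that speed. Choose $I_0$ after it has done so.

Given the scenario for $\ell-1$, reset $w_j\equiv-\varepsilon$ and $\nu_j\equiv0$ for all $j>c_{\ell-1}$ and all $t\ge0$. By Lemma 6(a), this does not change $\mu_{\ell-1}$. Since $|s_{c_{\ell-1}}-s_{c_\ell}|\le Kn_\ell$ at all times, the mean ground speed of node $c_\ell$ over $I_{\ell-1}$ is at least

$$
\mu_{\ell-1}-2Kn_\ell/t_{\ell-1}.
$$

Divide $I_{\ell-1}$ into intervals of length $t_\ell$. Let $I_\ell$ be one on which the mean is at least this large.

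Let $\chi(t)=\max\{0,1-\operatorname{dist}(t,I_\ell)/t_\ell\}$. Then $\chi=1$ on $I_\ell$ and $\sum_t\chi(t)\le2t_\ell$. Apply the shift

$$
\phi_j(t)=2\varepsilon\,\operatorname{sat}_{[0,1]}\Big(\frac{j-c_{\ell-1}}{n_\ell}\Big)\sum_{0\le k<t}\chi(k).
$$

Nodes $j\le c_{\ell-1}$ are unaffected. For the other nodes, the new slips lie in $[-\varepsilon,\varepsilon]$. Their range errors lie in $[0,4\varepsilon t_\ell/n_\ell]$, which is contained in $[0,\delta]$ by (23). The result is therefore a scenario. The ground speed of node $c_\ell$ on $I_\ell$ has risen by $2\varepsilon$, which proves (24).

Finally, perform the reset once more behind $c_m$. Over $I_m$, node $c_m+1$ has mean ground speed at least $\mu_m-2K/t_m$. Its slip is $-\varepsilon$ and its wheel speed is at most $\bar v$, so this mean is at most $\bar v-\varepsilon$. Together with (24), this gives

$$
(2m+1)\varepsilon-r\le2K\sum_{\ell=0}^{m}\frac{n_{\ell+1}}{t_\ell}.
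$$

The left side is positive by (4). Let $t_0\to\infty$. For $m=0$, we obtain a contradiction. For $m\ge1$, each remaining term of the sum is at most $8\varepsilon/(\delta\rho_m)$, by (5) and (23). This proves (22). ∎

**Remark 3.** The nested construction is inspired by [11], [12], with the roles of time and node index exchanged. In those works, an error is retained from one stage to the next because the past cannot react to the future. Here an excess speed is retained because the front cannot react to the rear. Each stage gains the full amount $2\varepsilon$ that one layer of (10) consumes, which is why the exponents match.

**Remark 4.** The scenarios in the proof vary slowly. Per step, slips change by at most $16\varepsilon^2/(\delta\rho_m)$ and range errors by at most $2\varepsilon/\rho_m$. The leader may accelerate as gently as desired. Fixed positive bounds on these rates therefore leave (22) intact for large $\rho_m$. A time headway does not remove the growth either. Under (2), a fixed headway changes the desired gap, and hence $K$, by at most a constant.

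### C. Lower bound for every topology

The following is the argument of [11], [12] in the present model.

***Theorem 4.*** Let $k_0=\lceil\delta/\varepsilon\rceil$ and $\beta=\lceil2k_0\Lambda/\delta\rceil$. Every admissible controller has

$$
K\ge\max\Big\{\varepsilon,\ \frac\delta2\lfloor\log_\beta N\rfloor\Big\}.
$$

**Proof.** The choice $w_1(0)=-\varepsilon$ gives $e_1(1)=\varepsilon$.

For the other bound, note that $\beta\ge4$. Start at time zero with $\beta^{\lfloor\log_\beta N\rfloor}$ consecutive gaps, whose mean error is zero.

Suppose that in some scenario $\beta n$ consecutive gaps have mean error at least $x$ at time $t$. Set the slips to zero from $t$ on, and the range errors to zero after $t$. During the next $k_0n$ steps, the sum of these gaps changes by at most $\Lambda k_0n$. Their mean thus falls by at most $\delta/2$. At time $t+k_0n$, some $n$ consecutive gaps $j_0+1,\dots,j_0+n$ have mean error at least $x-\delta/2$.

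Apply the shift

$$
\phi_j(t')=-\delta\,\operatorname{sat}_{[0,n]}(j-j_0)\,\operatorname{sat}_{[0,1]}\Big(\frac{t'-t}{k_0n}\Big).
$$

It respects (3) and adds $\delta$ to each of these $n$ gaps at time $t+k_0n$. Their mean error is now at least $x+\delta/2$. Repeating this step until one gap remains proves the theorem. ∎

### D. Optimal spacing guarantee

***Theorem 5.*** Consider the platoon of Section II under Assumptions 1 and 2. If $r<\varepsilon$, then $K^*(\mathbb G)=\infty$. Otherwise, there are constants $C_1,C_2>0$, independent of $N$ and $\mathbb G$, such that

$$
C_1\big(\log(N+1)+\rho_m(\mathbb G)\big)\ \le\ K^*(\mathbb G)\ \le\ C_2\big(\log(N+1)+\rho_m(\mathbb G)\big).
$$

The DMPC of Section III attains this order with any fixed horizon.

**Proof.** The case $r<\varepsilon$ is the case $m=0$ of Theorem 3. For $m\ge1$, the upper bound follows from (6) and (20).

Theorem 4 bounds $K^*$ below by a positive constant times $\log(N+1)$. If $\rho_m<\max\{1,4\varepsilon/\delta\}$, this already gives the lower bound. Otherwise, average it with (22). ∎

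## VI. RESULTS FOR TYPICAL TOPOLOGIES

The four topologies studied in [1] are predecessor following (PF), two-predecessor following (TPF), and their versions with leader broadcast (PLF and TPLF). The next result covers all of them with explicit coefficients.

***Corollary 1.*** Let Assumption 1 hold, with $m\ge1$ and $N\ge2^{m+1}$. Let $\mathbb G$ be unidirectional and contain all predecessor edges. Then

$$
\lfloor(N/2)^{1/m}\rfloor\le\rho_m\le N^{1/m},
$$

so $K^*=\Theta(N^{1/m})$. Moreover,

$$
K^*\le2m(\delta+\varepsilon)N^{1/m}+(6H+3)\Lambda.\tag{25}
$$

**Proof.** Definition (5) gives $\rho_m^m\le n_1\le N$. Conversely, let $\lambda=\lfloor(N/2)^{1/m}\rfloor\ge2$, and choose $n_\ell=\lambda^{m+1-\ell}$. Then $n_1+\dots+n_m<2\lambda^m\le N$. Every index is a cut, so $\rho_m\ge\lambda$.

For (25), take $D=1$ and use the weights $L_i^\ell=N^{1-\ell/m}$. The recursion for $E_i^\ell$ gives $E_i^\ell\le N^{1-\ell/m}$. There are no partners, so the proof of Lemma 3 needs neither $(\mathrm S_{\ell-1})$ nor Lemma 1. Thus

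$$
p^\ell=z^{\ell-1}+\xi^\ell,\qquad |\xi_i^\ell|\le\sigma N^{1-(\ell-1)/m}.
$$

Extend $p^\ell$ and $z^\ell$ to negative node indices by $s_0$, and put $z^m=p^m$. Then $z^\ell$ is the convolution of $p^\ell$ with the geometric weights $L^{-1}(1-1/L)^k$, $k\ge0$, where $L=N^{1-\ell/m}$.

This convolution does not increase the largest difference between consecutive entries of $z^{\ell-1}$. Applied to $\xi^\ell$, it produces consecutive differences of at most $2\max_i|\xi_i^\ell|/L\le2\sigma N^{1/m}$. Hence $S\le2m\sigma N^{1/m}$, and (21) gives (25). ∎

Table I lists further consequences of Theorem 5. The bidirectional topology has all predecessor edges and the reverse edges between consecutive followers.

TABLE I. OPTIMAL SPACING ERROR FOR FIXED $m\ge1$ AND LARGE $N$

| Topology | Order of $K^*$ |
|---|---|
| PF, PLF, TPF, TPLF | $N^{1/m}$ |
| Bidirectional | $\log N$ |
| Bidirectional, any $m-1$ backward links deleted | $\log N$ |
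| Bidirectional, worst choice of $m$ backward links deleted | $N^{1/m}$ |
| Bidirectional groups of $n$ vehicles joined by forward links, $m\ge2$ | $\log N+\min\{N^{1/m},(N/n)^{1/(m-1)}\}$ |

In the second and third rows, $\rho_m=0$. The fourth row uses the $m$ cuts chosen in the proof of Corollary 1.

For the last row, let $x$ denote the displayed minimum. Since $n_m\ge\max\{n,\rho_m\}$, we have $\rho_m\le x$. If $x\ge8$, take $\lambda=\lfloor x/4\rfloor$ and $n_\ell=\lambda^{m-\ell}n\lceil\lambda/n\rceil$. These lengths are multiples of $n$, and their sum is below $2\lambda^{m-1}(n+\lambda)\le N$. Hence $\rho_m\ge\lambda$. If $x<8$, the logarithmic term determines the order.

**Remark 5.** The separation between topologies is asymptotic. The design behind (25) also works with any positive number of layers below $m$. If $m\ge\lceil\ln N\rceil$, using $\lceil\ln N\rceil$ layers gives an error of at most $2e(\delta+\varepsilon)\lceil\ln N\rceil+(6H+3)\Lambda$ under PF. Backward links thus matter most when the reserve is only a few times the slip bound, as for a platoon cruising near its top speed. For $\varepsilon\le r<3\varepsilon$, they reduce the optimal order from $N$ to $\log N$.

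## VII. CONCLUSIONS

This paper has determined the order of the optimal worst-case spacing error for constrained heterogeneous platoons with bounded slip, bounded range errors and no absolute positioning. Under Assumptions 1 and 2, the topology enters only through its cuts. Additional forward links, including leader broadcast, do not improve the order. Under unidirectional topologies, each further $2\varepsilon$ of speed reserve lowers the exponent from $1/m$ to $1/(m+1)$. A DMPC with a fixed horizon attains the optimal order and is feasible at every step.

The upper bound assumes an exact powertrain model, a common clock and a start in formation. Force disturbances and quantized messages are not treated, and independent random errors may permit smaller spacing errors than worst-case ones. The sharp constants, and their dependence on $m$, remain open.
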